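# The Price of Tipping a Polarized and Connected Legislature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How much does it cost an interest group to turn a contested bill into a likely win? We study this question in the model of Das Chaudhury, Leister and Rai (2022), with square-root utility from payments and one new ingredient. Each legislator has a standard normal preference shock that colleagues observe and the interest group does not. We show that a budget $M$ then raises the probit of the probability of passage by at most $\sqrt M$, on every network and at every level of polarization, provided equilibrium selection depends only on payoffs. Connections can, however, make a legislature much more expensive, and we determine by how much. Suppose ties are mutual but of any strength, a fixed share of the $n$ legislators face bounded pressure, and the potential-maximizing equilibrium is played. The worst-case price, over all networks and ideologies, is then of exact order $n^{1/3}(\log n)^{-2/3}$ without affective polarization and of exact order $n^{1/2}$ with it.

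## 1. Introduction

Legislators take cues from one another, so money spent on one of them can move many votes. Battaglini and Patacchini (2018), henceforth BP, show that an interest group should therefore target central legislators. Das Chaudhury, Leister and Rai (2022), henceforth DLR, add two parties and two kinds of polarization. Ideological polarization pulls the parties toward opposite policies. Affective polarization makes legislators dislike voting with the other party. DLR ask when an interest group can exploit either one.

Their answer concerns the expected vote share when interactions are weak enough for voting to be linear. They point out that comparative statics under qualified majority rules are much harder to obtain. Yet an interest group wants its bill to pass, and party discipline is a strong interaction. This paper studies passage itself and allows ties of any strength.

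We also let legislators know something about one another that the interest group does not. Each has a normally distributed shock that colleagues observe, in addition to the private shock of BP and DLR. Payments enter utility through a square root, as in the leading example of DLR. Fix $\eta\in(0,1/2)$. Call a bill *contested* if it passes with probability at least $\eta$ without payments. Its *price* is the least budget that raises this probability to $1-\eta$.

Our first result is a floor on the price that involves the network and polarization only through the bill's initial chances (Proposition 1). It requires only that equilibrium selection depend on payoffs alone. The reason is simple. Colleagues respond to a legislator's inclination in the same way whether it comes from money or from conviction. Whatever amplifies payments also amplifies the uncertainty that the group must overcome.

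The main results concern the other direction: how much protection can social structure give a legislature? We assume that ties are mutual, that the potential-maximizing equilibrium is played, and that a fixed share of legislators face bounded ideological and social pressure. The ties and ideologies of the others are unrestricted, and so is the quota.

| Environment | Highest price of a contested bill | Result |
|---|---|---|
| Weak interactions | bounded in $n$ | Corollary 1 |
| Any ties and ideologies, no affect | $\Theta\big(n^{1/3}(\log n)^{-2/3}\big)$ | Proposition 2 |
| Any ties and ideologies, with affect | $\Theta\big(n^{1/2}\big)$ | Proposition 3 |

The upper bounds hold on every network in the class. The matching lower bounds come from particular legislatures with very strong ties, and they hold against every way of targeting payments. Thus affective polarization can give protection of an order that no combination of ideology and friendship can give.

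**Related literature.** The model follows BP and DLR, and the voting game belongs to the family studied by Brock and Durlauf (2001). With square-root utility, the budget constraint is the quadratic one of Galeotti, Golub and Goyal (2020), whose planner intervenes in a linear network game. Glaeser, Sacerdote and Scheinkman (1996) observe that social interactions inflate the variance of aggregates. Our floor carries that observation over to voting outcomes by means of the Neyman–Pearson lemma. It is related to the bounds on pivotal players in Al-Najjar and Smorodinsky (2000) and to the inequality of Schwartz and Soffer (1985).

The ceilings are sharp-threshold theorems. Kalai (2004) obtains such thresholds for monotone rules under which every voter has little influence. Mossel, Neeman and Tamuz (2014) obtain them for majority dynamics when each voter has many symmetric counterparts, and show that aggregation can otherwise fail. Braha and de Aguiar (2026) study majority outcomes in a voter model with zealots. Our results concern a different process and need neither small influences nor symmetry between voters. With affect, the outcome need not even be monotone in preferences.

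Our potential is a version of the random-field Ising energy, which Romero (2026) uses in a numerical study of electorates with antagonistic ties. Combining convexity with Gaussian concentration is a standard technique for that model; see Chatterjee (2015). We also use the variance inequality of Talagrand (1994). The use of rare events in our first construction is inspired by the "tribes" of Ben-Or and Linial (1990). To our knowledge, the two worst-case orders and the separation between them are new.

## 2. Baseline model

There are $n$ legislators, divided into parties $F$ and $A$. Legislator $i$ votes for the bill ($v_i=1$) or against it ($v_i=-1$). She places weight $g_{ij}\ge0$ on voting like $j$, where $g_{ii}=0$. She loses $\alpha\ge0$ for each member of the other party who votes as she does. Her net tie to $j$ is therefore

$$J_{ij}=g_{ij}-\alpha\,\mathbf 1\{i\text{ and }j\text{ are in different parties}\}.$$

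The baseline is $\alpha=0$. We keep $\alpha$ in the notation because several results do not depend on it.

### 2.1. Objective of legislators

The interest group promises $m_i\ge0$ to legislator $i$ for a vote in favor, which gives her utility $u_i=\sqrt{m_i}$. Her gain from voting for the bill rather than against it is

$$u_i+\sigma_i+\xi_i+\epsilon_i+\sum_jJ_{ij}v_j. \tag{1}$$

Here $\sigma_i\in\mathbb R$ is her ideological stake. DLR take $\sigma_i=\sigma$ in party $F$ and $\sigma_i=-\sigma$ in party $A$. We call this the case of *party stakes*.

All shocks are independent and are realized after payments are announced. Every legislator observes $\xi=(\xi_1,\dots,\xi_n)$, which is standard normal. Setting its variance to one is a choice of units. Only legislator $i$ observes $\epsilon_i$. The $\epsilon_i$ have a common even, bounded density and a finite mean. DLR correspond to $\xi\equiv0$ and uniform $\epsilon_i$.

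Let $\phi(z)=E\,\mathrm{sign}(z+\epsilon_i)$, and let $\ell$ be its Lipschitz constant. Put $\bar\phi(z)=E\phi(z+\xi_i)$ and $t=u+\sigma+\xi$. Given $t$, equilibrium expected votes $x_i=E[v_i\mid\xi]$ solve

$$x_i=\phi\Big(t_i+\sum_jJ_{ij}x_j\Big). \tag{2}$$

Votes are independent conditional on $\xi$.

### 2.2. Objective of the interest group

The bill passes if the margin $S=\sum_iv_i$ exceeds a quota $k$. Simple majority is $k=0$. Let $P(u)$ be the probability of passage and $\mu(u)=ES$ the expected margin. Payments cost $\sum_im_i=\|u\|^2$, so the price of the bill is

$$\mathcal M=\inf\{\|u\|^2:\ u\ge0,\ P(u)\ge1-\eta\}. \tag{3}$$

## 3. Equilibrium and the price of a bill

### 3.1. A floor on the price

Say that equilibrium selection is *payoff-based* if the solution of (2) that is played is a measurable function of $t$. This is automatic when the solution is unique. Let $\Phi$ be the standard normal distribution function.

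**Proposition 1.** *Consider any network, directed or not, any stakes, any $\alpha$ and any voting rule. If selection is payoff-based, then*

$$P(u)\le\Phi\big(\Phi^{-1}(P(0))+\|u\|\big).$$

*In particular, $\mathcal M\ge\big(\Phi^{-1}(1-\eta)-\Phi^{-1}(P(0))\big)^2$ whenever $P(0)\le1-\eta$.*

**Proof.** The conditional probability of passage is a function $G(t)\in[0,1]$ that does not otherwise depend on $u$. View $G$ as a test of $t\sim N(\sigma,I)$ against $t\sim N(\sigma+u,I)$. Its size is $P(0)$ and its power is $P(u)$. By the Neyman–Pearson lemma, the most powerful test of that size is a threshold in $u\cdot t$. That test has the stated power. ∎

**Example 1.** Take equal parties, party stakes, simple majority and no ties of either sign. By the central limit theorem, dividing a budget $M$ equally gives $P\to\Phi(\chi\sqrt M)$, where $\chi=\bar\phi'(\sigma)/\sqrt{1-\bar\phi(\sigma)^2}$. By Proposition 1, no network that leaves the bill with even chances can undercut this limiting price by more than the factor $\chi^{-2}$. If $\sigma=0$ and $\epsilon_i\sim N(0,\nu^2)$, that factor is $\frac\pi2(1+\nu^2)$.

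The contrast with $\xi\equiv0$ is sharp. In that case the standard deviation of $S$ never exceeds $\sqrt n$, whereas the network multiplier on its mean can be arbitrarily large.

One can still define the influence of legislator $i$ as $I_i=\partial P/\partial u_i$. With party stakes and fixed payments, $\partial P/\partial\sigma=\sum_FI_i-\sum_AI_i$, which is the criterion of DLR. But Proposition 1 forces $\sum_iI_i^2\le1/(2\pi)$ on every network.

### 3.2. Mutual ties

Let $\rho(z)=E|z+\epsilon_i|$, so that $\rho'=\phi$, and let $\rho^*(x)=\sup_z\{xz-\rho(z)\}$. By convex duality, $\rho^*$ is even, continuous and $1/\ell$-strongly convex on $[-1,1]$. Moreover, $zx-\rho^*(x)$ is uniquely maximized at $x=\phi(z)$, with value $\rho(z)$. Define the potential and its maximum by

$$\Pi(x;t)=t\cdot x+\tfrac12x^\top Jx-\sum_i\rho^*(x_i),\qquad \psi(t)=\max_{x\in[-1,1]^n}\Pi(x;t). \tag{4}$$

**[Assumption 1]** Ties are mutual, $g_{ij}=g_{ji}$, and legislators play a maximizer $x(t)$ of $\Pi$.

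Potential maximization is a standard refinement in coordination games (Blume, 1993; Monderer and Shapley, 1996; Ui, 2001). Below, $\|J\|$ is the spectral norm.

**Lemma 1.** *Under Assumption 1, $x(t)$ solves (2). The function $\psi$ is convex and Lipschitz, and for almost every $t$ the maximizer is unique and equals $\nabla\psi(t)$. If $\alpha=0$, then $x$ is nondecreasing on the set of such $t$. If $\ell\|J\|<1$, then (2) has a unique solution, which is $\ell/(1-\ell\|J\|)$-Lipschitz in $t$.*

**Proof.** Maximizing $\Pi$ in a single coordinate gives (2). The function $\psi$ is a maximum of affine functions with bounded slopes, and every maximizer is a subgradient. If $\alpha=0$ and $t\le t'$, then

$$\Pi(x\wedge x';t)+\Pi(x\vee x';t')\ge\Pi(x;t)+\Pi(x';t'),$$

so unique maximizers satisfy $x\le x'$. Finally, solutions of (2) at $t$ and $t'$ satisfy $\|x-x'\|\le\ell\|t-t'\|+\ell\|J\|\,\|x-x'\|$. ∎

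Fix $\Delta>0$ and $\gamma\in(0,1)$. Call legislator $i$ *persuadable* if $|\sigma_i|+\sum_j|J_{ij}|\le\Delta$.

**[Assumption 2]** At least $\gamma n$ legislators are persuadable, and the density of $\epsilon_i$ is bounded away from zero on a neighborhood of $[-\Delta,\Delta]$.

This plays the role of the interiority assumption in DLR, but it restricts only a share of the chamber. With normal or logistic private shocks, $\Delta$ can be any constant. From now on, positive constants $c,c_0,C$ depend only on $\eta,\gamma,\Delta$ and the law of $\epsilon_i$, unless stated otherwise. Results are for $n$ above a threshold that depends on the same data.

The margin can jump when one shock changes slightly, because a whole bloc may switch sides. We therefore work with a smoothed margin. For $h>0$, define

$$D(t)=\frac{\psi(t+h\mathbf 1)-\psi(t)}h,\qquad \bar D(u)=ED(t),\qquad q(u)=\Pr(D(t)>k).$$

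**Lemma 2.** *Under Assumptions 1 and 2, if $u\ge0$, $\|u\|^2\le c_0n$ and $0<h\le c_0$, then*

$$\mu(u)+cnh\ \le\ \bar D(u)\ \le\ \mu(u+h\mathbf 1)-cnh, \tag{5}$$

$$P(u)-\frac C{nh^2}\ \le\ q(u)\ \le\ P(u+h\mathbf 1)+\frac C{nh^2}. \tag{6}$$

**Proof.** In the Appendix. ∎

We use two inequalities for a Lipschitz function $f$ of a standard normal vector:

$$\operatorname{Var}f\le\sum_i\|\partial_if\|_2^2,\qquad \operatorname{Var}f\le C\sum_i\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)}.$$

The first is Poincaré's inequality. The second is the Gaussian form of Talagrand's inequality, with a universal constant (Cordero-Erausquin and Ledoux, 2012, Corollary 3). It passes from smooth to Lipschitz functions by mollification.

**Corollary 1.** *Under Assumptions 1 and 2, if $\ell\|J\|\le\beta<1$, then the price of a contested bill is bounded by a constant, which may depend on $\beta$.*

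**Proof.** Lemma 1 and Poincaré's inequality give $\operatorname{Var}S\le Cn$ for every $u$. Chebyshev's inequality and $P(0)\ge\eta$ then give $\mu(0)\ge k-C\sqrt n$. By (5), $\mu(h\mathbf 1)\ge k-C\sqrt n+cnh$. Take $h$ to be a large multiple of $n^{-1/2}$ and apply Chebyshev's inequality again. ∎

### 3.3. Ideological polarization

We now allow ties of any strength and stakes of any size for the legislators who are not persuadable. Put

$$K=n^{1/3}(\log n)^{-2/3}.$$

**Proposition 2.** *Let $\alpha=0$.*

**(a)** *Under Assumptions 1 and 2, every contested bill has price $\mathcal M\le CK$. Equal payments with $u_i=Cn^{-1/3}$ also achieve $P\ge1-\eta$.*

**(b)** *Fix $\sigma\in(0,\Delta)$ and a private shock distribution as in Assumption 2. There are legislatures satisfying both assumptions, with party stakes $\pm\sigma$ and simple majority, such that $P(0)\to1/2$ and $\mathcal M\ge cK$. Here $c$ may depend on $\sigma$.*

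**Proof outline.** The full proof is in the Appendix. For (a), raise everyone's utility from the bill by $h$ and consider the resulting change in each vote. Without affect, all these changes have the same sign. Their expectations then bound the variance of $D$ from above, and they also form the gradient of its mean. A legislature can thus be very unpredictable only if it is very responsive. Payments that follow this gradient cross the region of uncertainty at cost $O(K)$.

For (b), the chamber follows its leadership, and the leadership responds to rare defections by small cohesive factions. The group cannot tell which factions will waver. Paying all of them a little, buying a few outright and paying the backbenchers each cost at least a constant times $K$. ∎

Equal payments require no knowledge of the network. In the worst case, such knowledge saves only a factor of order $(\log n)^{2/3}$.

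## 4. Affective polarization

When $\alpha>0$, winning one vote can lose another. A legislature can then be very unpredictable without being very responsive, and the argument for Proposition 2(a) fails. So does its conclusion.

**Proposition 3.**

**(a)** *Under Assumptions 1 and 2, for any $\alpha\ge0$, equal payments with $u_i=Cn^{-1/4}$ pass every contested bill with probability at least $1-\eta$. Hence $\mathcal M\le C\sqrt n$.*

**(b)** *Fix a private shock distribution as in Assumption 2. There are legislatures satisfying both assumptions, with $\alpha>0$, no cross-party friendships and simple majority, such that $P(0)\to1/2$ and $\mathcal M\ge c\sqrt n$. In these legislatures, two leaders of one party have large opposing stakes and all other stakes tend to zero.*

**Proof of (a).** Since $|\partial_iD|\le2/h$, Poincaré's inequality gives $\operatorname{Var}D\le4n/h^2$. Combining this with (5), (6) and Chebyshev's inequality, we obtain

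$$\mu(u)\ge k\ \Rightarrow\ P(u+h\mathbf 1)\ge1-\frac C{nh^4},\qquad \mu(u+h\mathbf 1)\le k\ \Rightarrow\ P(u)\le\frac C{nh^4} \tag{7}$$

for $u$ and $h$ as in Lemma 2. Let $h$ be a multiple of $n^{-1/4}$ large enough that $C/(nh^4)<\eta$. As $P(0)\ge\eta$, the second implication gives $\mu(h\mathbf 1)>k$. The first then gives $P(2h\mathbf 1)\ge1-\eta$. ∎

**Proof outline for (b).** The full proof is in the Appendix. Party $F$ either votes as a bloc, for or against, or leaves its members free. Party $A$ reacts against a bloc vote and cancels it, so the bill passes only on a free vote. A free vote occurs when a certain sum of shocks lies in an interval around zero. Shifting that sum cannot make this event more likely. Payments can widen the interval, but only through a second-order effect. ∎

The implications in (7) also apply to bills that are not contested. They justify the vote-share objective of BP and DLR when interactions are strong and votes are correlated.

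**Corollary 2.** *Under Assumptions 1 and 2, let $\mathcal M^{\rm share}=\inf\{\|u\|^2:u\ge0,\ \mu(u)\ge k\}$. If $\mathcal M^{\rm share}\le c_0n/2$, then*

$$\big|\sqrt{\mathcal M}-\sqrt{\mathcal M^{\rm share}}\big|\le Cn^{1/4}.$$

**Proof.** Choose $h$ as in the last proof, so that $\|h\mathbf 1\|\le Cn^{1/4}$. The first implication in (7) gives $\sqrt{\mathcal M}\le\sqrt{\mathcal M^{\rm share}}+Cn^{1/4}$. In particular $\mathcal M<c_0n$, so the second implication applies and gives the reverse bound. ∎

**Example 2.** Extreme affect lies outside Assumption 2, but it can be solved directly. Keep Assumption 1, and take party stakes, simple majority and party sizes $n_F\ne n_A$. Fix the network and let $\alpha\to\infty$. By Lemma 3 in the Appendix, only the two party-line profiles survive. They yield the same network payoff, so $F$ votes for the bill exactly when $\sum_Ft_i>\sum_At_i$.

In the limit, the group divides its budget $M$ equally within the larger party and wins with probability

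$$\Phi\Big(\operatorname{sign}(n_F-n_A)\,\sigma\sqrt n+\sqrt{M\max\{n_F,n_A\}/n}\Big).$$

Ideological polarization now helps the group if and only if its ally has more seats. Network influence plays no role.

## 5. Conclusion

When legislators know something about one another that an interest group does not, networks and polarization can improve a bill's initial chances, but they cannot lift the return on money above a universal bound. They can depress that return. Under our assumptions, the worst-case price of a contested bill grows like $n^{1/3}(\log n)^{-2/3}$ without affective polarization and like $\sqrt n$ with it. In both cases the required payment per legislator tends to zero.

The ceilings rely on mutual ties and potential maximization. We do not know the worst case for directed networks. Nor do we know whether order $\sqrt n$ is attained when all members of a party have the same stake.

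## References

Al-Najjar, N. I., & Smorodinsky, R. (2000). Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 318–342.

Battaglini, M., & Patacchini, E. (2018). Influencing connected legislators. *Journal of Political Economy*, 126, 2277–2322.

Ben-Or, M., & Linial, N. (1990). Collective coin flipping. In S. Micali (Ed.), *Randomness and Computation*.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5, 387–424.

Braha, D., & de Aguiar, M. A. M. (2026). Majority correctness in social networks: From well-mixed electorates to complex networks. arXiv:2607.14288.

Brock, W. A., & Durlauf, S. N. (2001). Discrete choice with social interactions. *Review of Economic Studies*, 68, 235–260.

Chatterjee, S. (2015). Absence of replica symmetry breaking in the random field Ising model. *Communications in Mathematical Physics*, 337, 93–102.

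Cordero-Erausquin, D., & Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*. arXiv:1105.4533.

Das Chaudhury, R., Leister, C. M., & Rai, B. (2022). Influencing a polarized and connected legislature. arXiv:2205.07486.

Galeotti, A., Golub, B., & Goyal, S. (2020). Targeting interventions in networks. *Econometrica*, 88, 2445–2471.

Glaeser, E. L., Sacerdote, B., & Scheinkman, J. A. (1996). Crime and social interactions. *Quarterly Journal of Economics*, 111, 507–548.

Kalai, G. (2004). Social indeterminacy. *Econometrica*, 72, 1565–1581.

Monderer, D., & Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14, 124–143.

Mossel, E., Neeman, J., & Tamuz, O. (2014). Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems*, 28, 408–429.

Romero, N. (2026). Conviction versus conformity in a random-field Ising electorate: Antagonistic ties, network density, and a parameter-free prediction. arXiv:2610.32021.

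Schwartz, M., & Soffer, A. (1985). Exact inequality for random systems: Application to random fields. *Physical Review Letters*, 55, 2499–2501.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability*, 22, 1576–1587.

Ui, T. (2001). Robust equilibria of potential games. *Econometrica*, 69, 1373–1380.

## APPENDIX

### Proof of Lemma 2

Choose $\kappa\in(0,1/2]$ and $f_0>0$ such that $\phi'\ge f_0$ almost everywhere on $[-\Delta-4\kappa,\Delta+4\kappa]$. Set $c_0=\min\{\kappa,\gamma\kappa^2/2\}$. At most $\gamma n/2$ legislators have $u_i>\kappa$.

Let $B$ be the set of persuadable legislators with $u_i\le\kappa$ and $|\xi_i|\le\kappa$. Its size is binomial with mean at least $cn$. Hence $|B|\ge cn/2$ except with probability $C/n$.

Write $x=x(t)$, $X(t)=\sum_ix_i$ and $z_i=t_i+(Jx)_i$. For $i\in B$ we have $|z_i|\le\Delta+3\kappa$. The inverse of $\phi$, which is the derivative of $\rho^*$, is therefore $1/f_0$-Lipschitz within distance $f_0\kappa$ of $x_i=\phi(z_i)$. So for $|\lambda|\le f_0\kappa$, the point $x_i+\lambda$ is feasible and

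$$\rho^*(x_i+\lambda)\le\rho^*(x_i)+z_i\lambda+\frac{\lambda^2}{2f_0}.$$

Also $|\mathbf 1_B^\top J\mathbf 1_B|\le\Delta|B|$. Evaluating the potential at $x+\lambda\mathbf 1_B$ gives

$$\psi(t+h\mathbf 1)\ge\psi(t)+hX(t)+|B|\Big(h\lambda-\tfrac12\big(\Delta+1/f_0\big)\lambda^2\Big).$$

Take $\lambda=h/(\Delta+1/f_0)$. The same argument applies at $t+h\mathbf 1$ with $-h$ in place of $h$, since the bound on $z_i$ still holds there. Together the two inequalities give

$$X(t)+ch|B|\ \le\ D(t)\ \le\ X(t+h\mathbf 1)-ch|B|.$$

Taking expectations proves (5).

Conditional on $\xi$, the margin has mean $X$ and variance at most $n$. Suppose $|B|\ge cn/2$. If $D(t)\le k$, then under $u$ the bill passes with conditional probability at most $C/(nh^2)$. If $D(t)>k$, then under $u+h\mathbf 1$ it fails with conditional probability at most $C/(nh^2)$. This proves (6). ∎

### Proof of Proposition 2(a)

Take $h=(n\log n)^{-1/3}$, so that $nh^2=K$. Consider $u\ge0$ with $\|u\|^2\le c_0n$, and put $f=hD/2$. By Lemma 1,

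$$\partial_if=\tfrac12\big(x_i(t+h\mathbf 1)-x_i(t)\big)\in[0,1]\quad\text{almost everywhere}.$$

Let $p_i=E\,\partial_if$ and $r=\|p\|/(h\sqrt n)$. Then $\nabla\bar D=2p/h$. By (5), $\sum_ip_i\ge cnh$, and so $r\ge c$.

*Step 1: the variance of $D$.* We have $p_i\le\|\partial_if\|_2\le\sqrt{p_i}$. The function $y^2/(1+\log(y/p_i))$ is increasing for $y\ge p_i$. Talagrand's inequality therefore gives

$$\operatorname{Var}f\le C\sum_i\frac{p_i}{\Lambda(p_i)},\qquad \Lambda(y)=1+\tfrac12\log(1/y).$$

On $(0,1]$, $\Lambda$ is decreasing and $\sqrt y\,\Lambda(y)$ is increasing. Treating $p_i\le h$ and $p_i>h$ separately, we get

$$\frac{p_i}{\Lambda(p_i)}\le\frac{h+p_i^{3/2}h^{-1/2}}{\Lambda(h)}.$$

By Hölder's inequality, $\sum_ip_i^{3/2}\le n(rh)^{3/2}$. Since $1/(h\Lambda(h))\le CK$ and $r\ge c$,

$$\operatorname{Var}D\le CnK\,r^{3/2}. \tag{A1}$$

*Step 2: following the gradient.* The function $\bar D$ is a Gaussian convolution, so it is smooth. Let $u(s)$ solve $u'=p/\|p\|$ with $u(0)=0$. The path exists for $s^2\le c_0n$, is nondecreasing in each coordinate, and satisfies $\|u(s)\|\le s$.

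Since $D$ is nondecreasing in $t$, $q(u(s))$ is nondecreasing. By (6), $q(0)\ge\eta-C/K\ge\eta/2$. Put

$$y(s)=\frac{\bar D(u(s))-k}{\sqrt{nK}},\qquad\text{so that}\qquad y'=\frac{2r}{\sqrt K}.$$

As long as $q\le1-\eta/2$, Chebyshev's inequality gives $(\bar D-k)^2\le(2/\eta)\operatorname{Var}D$. By (A1), this implies $y^2\le Cr^{3/2}$. Together with $r\ge c$, it yields

$$y'\ge\frac{c\,(1+|y|^{4/3})}{\sqrt K}.$$

The integral of $(1+|y|^{4/3})^{-1}$ over $\mathbb R$ is finite, so this inequality can hold only for a time $C\sqrt K$. Hence $q(u(s))>1-\eta/2$ at some $s\le C\sqrt K$. By (6), the payments $u(s)+h\mathbf 1$ achieve $P\ge1-\eta$. Their norm is at most $(C+1)\sqrt K$.

*Equal payments.* Repeat Step 2 with $h=n^{-1/3}$, $u(s)=s\mathbf 1/\sqrt n$, $r=\sum_ip_i/(nh)$, and $n^{1/3}$ in place of $K$. Again $r\ge c$ and $y'=2r/n^{1/6}$. Poincaré's inequality gives $\operatorname{Var}D\le4nr/h$, which implies the analogue of (A1). We obtain $P\ge1-\eta$ at some equal payment with $u_i\le Cn^{-1/3}$. By Lemma 1, $P$ is nondecreasing, so larger equal payments also suffice. ∎

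### Very strong ties

**Lemma 3.** *Fix $n$ and $M$. Suppose the potential is $\Pi(x;t)-RQ(x)$ up to a constant, where $Q\ge0$ is continuous and has a nonempty zero set $Z$. As $R\to\infty$, the probability of passage converges, uniformly on $\|u\|^2\le M$, to the probability obtained by maximizing $\Pi$ over $Z$.*

**Proof.** Every limit point of maximizers maximizes $\Pi$ over $Z$. As in Lemma 1, that maximizer is unique for almost every $t$. The conditional probabilities of passage therefore satisfy $G_R\to G_\infty$ almost everywhere, and hence in $L^2(N(\sigma,I))$. By Cauchy–Schwarz,

$$|P_R(u)-P_\infty(u)|\le e^{M/2}\|G_R-G_\infty\|_2.\qquad∎$$

In the next two proofs we analyze the limit, and then choose a sufficiently large finite $R$ for each $n$.

A *bloc* is a set of at least two legislators with ties of weight $R$ between all pairs. It contributes $\sum(1-x_ix_j)$ to $Q$. In the limit, its members all have $x_i=1$ or all have $x_i=-1$.

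### Proof of Proposition 2(b)

*Construction.* Let $s$ be the largest integer for which $\tau=\sigma\sqrt s$ satisfies $\tau^2\Phi(-\tau)\ge1/K$, and put $\bar p=\Phi(-\tau)$. Raising $s$ by one changes $\tau^2\Phi(-\tau)$ by a bounded factor. Hence $s\asymp\tau^2\asymp\log n$ and $\bar p\asymp1/(K\log n)$. Since $K^3=n/\log^2n$,

$$n\bar p/s\asymp K^2,\qquad n\bar p^2\asymp K. \tag{A2}$$

Take $n$ even. For odd $n$, add an isolated legislator, which affects none of the estimates. Each party has $n/2$ members: one leader, $\lfloor(1-\gamma)n/(4s)\rfloor$ factions of size $s$, and backbenchers. Each faction is a bloc, and the two leaders form a bloc. One leader has a tie of weight $1/s$ to every faction member and a tie of weight $w=\sqrt{K/n}$ to every backbencher. The backbenchers are persuadable and number at least $\gamma n$.

Let $T_0$ be the sum of the leaders' values of $t_i$, and let $T_j$ be the corresponding sum for faction $j$. Given the leaders' vote $z=\pm1$, the maximal potential is, up to a constant,

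$$zT_0+\sum_j|T_j+z|+\sum_i\rho(t_i+wz).$$

Here and below, $i$ runs over backbenchers. Almost surely, then, $z=1$ exactly when

$$H(u)=T_0+\sum_j\operatorname{clip}(T_j)+\tfrac12\sum_i\big[\rho(t_i+w)-\rho(t_i-w)\big]>0,$$

where clip is the projection onto $[-1,1]$. Fix a small $\delta>0$, and consider any $u\ge0$ with $\|u\|^2\le M=\delta K$.

*Step 1: factions are hard to move.* Write $T_j=\sqrt s\,(\pm\tau+\zeta_j+U_j)$, where $\zeta_j$ is standard normal, $U_j\ge0$ is the contribution of payments, and $\sum_jU_j^2\le M$. Fix $y\in[-1,1]$. We claim that payments move $T_j$ across $y$ with probability at most

$$C\big(\tau\bar p\,U_j+U_j^2/\tau^2\big).$$

This event places $\zeta_j$ in an interval of length $U_j$ that has an endpoint within $\sigma/\tau$ of $\mp\tau$. There are three cases.

- If $U_j\le1/\tau$, the normal density on that interval is at most $C\tau\bar p$.
- If $1/\tau<U_j\le\tau/2$, the probability is at most $\Phi(-\tau/3)\le\tau^{-4}\le U_j^2/\tau^2$.
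- If $U_j>\tau/2$, then $4U_j^2/\tau^2>1$.

This proves the claim. By Cauchy–Schwarz and (A2), the expected number of factions moved across $y$ is at most

$$C\big(\bar p\sqrt{nM}+M\big)\le C\sqrt\delta\,K. \tag{A3}$$

*Step 2: the leaders are hard to move.* The increment $H(u)-H(0)$ is nonnegative. Integrating (A3) over $y$ bounds the factions' contribution to its mean. The leaders contribute at most $\sqrt{2M}$, and the backbenchers at most $\ell w\sqrt{nM}$. Hence

$$E[H(u)-H(0)]\le C\sqrt\delta\,K.$$

By the symmetry between the parties, $H(0)$ has mean zero. Without payments, each $\operatorname{clip}(T_j)$ equals its party's sign with probability at least $1/2$, and it has the opposite sign with probability $\bar p$. Thus $\operatorname{Var}H(0)\ge cn\bar p/s\ge cK^2$.

The terms of $H(0)$ are independent, and all but the normal term $T_0$ are bounded by one. So $H(0)$ is asymptotically normal. Using Markov's inequality for the increment,

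$$\Pr(z=1)\le\Pr\big(H(0)>-\delta^{1/4}K\big)+C\delta^{1/4}\le\tfrac12+C\delta^{1/4}+o(1).$$

*Step 3: the leaders are hard to overrule.* When $z=-1$, the margin equals

$$S_-=-2+s\sum_j\operatorname{sign}(T_j-1)+\sum_i\operatorname{sign}(t_i-w+\epsilon_i).$$

Regard $S_-$ as defined for all realizations of the shocks. First let $u=0$, and pair each faction and backbencher with a counterpart in the other party. A pair of factions has nonpositive mean. A pair of backbenchers has mean $\bar\phi(\sigma-w)-\bar\phi(\sigma+w)\le-cw$. Hence

$$ES_-\le-c\sqrt{nK},\qquad \operatorname{Var}S_-\le n(1+s)=o(nK).$$

Payments add a nonnegative increment to $S_-$. By (A3), its mean is at most

$$\ell\sqrt{nM}+Cs\sqrt\delta\,K\le C\sqrt{\delta nK}.$$

Therefore $\Pr(S_->0)\le C\sqrt\delta+o(1)$.

Steps 2 and 3 give $P(u)\le\frac12+C\delta^{1/4}+o(1)$, uniformly in $u$. For small $\delta$ this is below $1-\eta$. At $u=0$, Step 3 and its mirror image for $z=1$ show that the outcome agrees with $z$ with probability tending to one. Hence $P(0)\to1/2$. ∎

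### Proof of Proposition 3(b)

*Construction.* The function $\bar\phi$ is real-analytic, odd and bounded, and $\bar\phi'>0$. It is not linear, so $\bar\phi(a)\ne a\bar\phi'(0)$ for all small $a>0$.

Party $F$ has two leaders and $N$ ordinary members. Party $A$ has $N'=n-2-N$ members. Choose $N=\bar\phi(a)N'+O(1)$ and set $\alpha=a/N$. Since $\bar\phi(a)\asymp a$, we can fix $a$ so small that, for large $n$,

$$a<\Delta,\qquad N'\ge\gamma n,\qquad \ell\alpha\sqrt{NN'}\le\tfrac12.$$

Put $h=n^{-1/4}$. Members of $A$ have stake $-h$ and no friendships, so they are persuadable. Ordinary members of $F$ have a common stake $h_F=O(h)$, chosen in Step 1. Each leader has a tie of weight $R$ to every ordinary member of $F$, and there are no other friendships. The leaders' stakes are $RN-b_-/2$ and $-RN+b_+/2$, where $b_\pm\ge0$ are chosen in Step 2.

Let $z_1,z_2$ be the leaders' expected votes. Let $X_F$ and $X_A$ be the sums of the other expected votes in each party. The terms of the potential that involve $R$ add up to $2RN-RQ$, where

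$$Q=(1-z_1)(N+X_F)+(1+z_2)(N-X_F)\ge0.$$

The zero set of $Q$ is the union of three sets:

- $Z_0$, the free vote, where $z_1=1$ and $z_2=-1$;
- $Z_+$, where $X_F=N$ and $z_1=1$;
- $Z_-$, where $X_F=-N$ and $z_2=-1$.

From now on, $t$, $\xi$ and $\sigma$ list only the non-leaders, and sums over $F$ exclude the leaders. Define

$$\psi_0(t)=\max_x\Big\{t\cdot x-\alpha X_FX_A-\sum_i\rho^*(x_i)\Big\},$$

$$\psi_\pm(t)=\pm\sum_Ft_i-N\rho^*(1)+\sum_A\rho(t_j\mp a).$$

Fix a small $\delta>0$, and consider any payments with $\|u\|^2\le\delta\sqrt n$. Up to a common constant, the maximal potentials on $Z_0$ and $Z_\pm$ are $\psi_0$ and $\psi_\pm+b_\pm$, with errors $o_P(\sqrt n)$. Indeed, the omitted terms are the leaders' shocks, their payments, which are $O(n^{1/4})$, and bounded quantities.

The objective defining $\psi_0$ is $1/(2\ell)$-strongly concave. Hence the gradients of $\psi_0$ and $\psi_\pm$ are all $2\ell$-Lipschitz. By Poincaré's inequality, the sums $X_F$ and $X_A$ at the maximizer $\nabla\psi_0$ have variances $O(n)$.

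*Step 1: passage requires a free vote.* On $Z_\pm$, the margin conditional on the observed shocks has mean

$$\pm N+\sum_A\phi(t_j\mp a)+O(1).$$

The displayed expression has fluctuations $O_P(\sqrt n)$. Since $N=\bar\phi(a)N'+O(1)$, its expectation is at most

$$-N'h\,\bar\phi'(a)+\ell\sqrt\delta\,n^{3/4}+O(\sqrt n).$$

For small $\delta$, this is at most $-cn^{3/4}$. So the probability that the bill passes on $Z_+\cup Z_-$ tends to zero, uniformly in $u$.

We now choose $h_F$ so that a free vote passes the bill without payments. Define $\lambda$ by

$$\lambda\big(\bar\phi(a)-a\bar\phi'(0)\big)=1+\bar\phi'(0),$$

and set

$$y_F=\lambda h,\qquad y_A=\bar\phi(-h-ay_F),\qquad h_F=\bar\phi^{-1}(y_F)+\alpha N'y_A.$$

Then $h_F=O(h)$, and $(y_F,y_A)$ is the fixed point of

$$(y,y')\mapsto\big(\bar\phi(h_F-\alpha N'y'),\ \bar\phi(-h-\alpha Ny)\big).$$

This map contracts the norm $(Ny^2+N'y'^2)^{1/2}$ by a factor of at most $1/2$. By (2) and the variance bound above, at $u=0$ the pair $(EX_F/N,\,EX_A/N')$ associated with $\psi_0$ satisfies the same fixed-point equation up to $O(n^{-1/2})$. It therefore lies within $O(n^{-1/2})$ of $(y_F,y_A)$. It follows that

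$$E(X_F+X_A)=Ny_F+N'y_A+O(\sqrt n)=N'h+O(\sqrt n).$$

Thus, at $u=0$, the probability that the bill fails on $Z_0$ tends to zero.

*Step 2: the probability of a free vote.* Put

$$Y=\psi_0-\tfrac12(\psi_++\psi_-),\qquad W=\tfrac12(\psi_+-\psi_-).$$

First evaluate these at $t=\xi$. Compare the maximizer for $\psi_0$ with the profile $x_i=\phi(\xi_i)$. At either profile, $X_F$ and $X_A$ have mean zero by symmetry and variance $O(n)$. Hence $E|\alpha X_FX_A|=O(1)$ at both, which gives

$$E\Big|\psi_0(\xi)-\sum_i\rho(\xi_i)\Big|=O(1).$$

Up to this error, $Y(\xi)$ is a sum of even functions of the individual $\xi_i$, while $W(\xi)$ is a sum of odd functions. The two sums are uncorrelated. Each has variance of order $n$, because of the terms from party $F$. By the central limit theorem,

$$\frac{(Y-EY,\ W-EW)}{\sqrt n}\ \Rightarrow\ (Y^*,W^*), \tag{A4}$$

where $Y^*$ and $W^*$ are independent, centered and nondegenerate normal variables.

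The limit (A4) also holds at $t=\xi+v$ for any deterministic $v$ with $\|v\|=O(n^{1/4})$. Indeed, Poincaré's inequality and the Lipschitz gradients give

$$\operatorname{Var}\big(\psi_j(\xi+v)-\psi_j(\xi)\big)\le4\ell^2\|v\|^2=o(n),\qquad j\in\{0,+,-\}.$$

This covers $v=\sigma+u$.

Choose $y_0$ so that $\Pr(|W^*|<Y^*+y_0)=1/2$, and set

$$b_\pm=E\psi_0(\xi+\sigma)-E\psi_\pm(\xi+\sigma)-y_0\sqrt n.$$

These numbers are positive for large $n$. Strong concavity gives $\psi_0-\psi_\pm\ge(X_F\mp N)^2/(4\ell N)$, and Step 1 gives $EX_F=o(n)$, so the difference of expectations is at least $cn$.

Let $\bar Y$ and $\bar W$ be the means of $Y$ and $W$ without payments. Up to errors $o_P(\sqrt n)$, the free vote is selected exactly when

$$|W-\bar W|<Y-\bar Y+y_0\sqrt n. \tag{A5}$$

By (A4) and Step 1, $P(0)\to1/2$.

*Step 3: payments barely make a free vote more likely.* The function $Y$ is even in $t$, so $E\nabla Y(\xi)=0$. Since $\nabla Y$ is Lipschitz, $\|E\nabla Y(\xi+v)\|\le C\|v\|$. As $\|\sigma\|=O(n^{1/4})$, it follows that

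$$\big|EY(\xi+\sigma+u)-\bar Y\big|\le C\big(\|\sigma\|+\|u\|\big)\|u\|\le C\sqrt{\delta n}.$$

Take any sequence of payments within the budget. Pass to a subsequence on which $(EW-\bar W)/\sqrt n$ converges to some $d\in[-\infty,\infty]$. By (A4) and (A5), the limiting probability of a free vote is at most

$$\Pr\big(|W^*+d|\le Y^*+y_0+C\sqrt\delta\big)\ \le\ \Pr\big(|W^*|\le Y^*+y_0+C\sqrt\delta\big)\ \le\ \tfrac12+C'\sqrt\delta.$$

The first inequality holds because $W^*$ is independent of $Y^*$ and, among intervals of a given length, the centered one has the largest normal probability.

Together with Step 1, this gives $P(u)\le\frac12+C'\sqrt\delta+o(1)$, uniformly over $\|u\|^2\le\delta\sqrt n$. For small $\delta$ the bound is below $1-\eta$, so $\mathcal M\ge\delta\sqrt n$. ∎
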